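# Data Shapley as Counting Queries: An Exact Characterization of What Value Scores Reveal

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold KNN-Shapley is easy to privatize because a score depends on the other owners' data only through a few counting queries. We ask which learners share this property, and what the scores of the remaining learners disclose. We answer both questions for every utility that depends smoothly on the normalized sample weights, a class containing kernel rules, smooth regularized risk minimization and fixed-length SGD. First, Data Shapley scores reveal *exactly* the answers to an explicit family of counting queries. Second, finitely many continuous queries suffice if and only if the utility is a polynomial in finitely many sample means, with coefficients that may depend on class proportions. Third, a non-polynomial utility with a sufficient statistic reveals the full list of values that some feature takes on the dataset. For ridge regression, the scores determine a generic training set up to signs. We also give a one-round, polynomial-time attack that recovers all $N$ labels from scores rounded to $O(\log N)$ bits, in a setting where the exact model reveals only $O(\log^2N)$ bits about them.

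## 1 Introduction

A data marketplace tells each participant what their data is worth. The answer depends on everyone else's data, so it also tells the participant something about that data. This paper determines what it tells them.

**Data Shapley.** The standard notion of worth is the Shapley value of a game whose players are training records and whose utility is validation performance [GZ19, JDW+19]. It involves the models trained on all subsets of the data. It can therefore depend on properties of the data that the final model ignores.

**TKNN-Shapley.** Wang, Zhu, Wang, Jia and Mittal [WZW+23] showed experimentally that value scores leak membership. They then derived the Shapley value of the threshold nearest neighbor (TKNN) classifier and found it to be a function of three counting queries. Their differentially private mechanism adds noise to these counts. Its speed and its resistance to collusion both come from reusing the noisy counts for all owners.

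**Motivation: how special is TKNN?** Ridge regression and kernel classifiers are also trained from a few sums. One might expect their Shapley values to be functions of those sums, or of a somewhat longer list. The same privatization method would then apply, and even exact scores would expose only aggregates. We show that this expectation is false, and we identify the learners for which it holds. Our contributions are the following.

**What the scores reveal** (Section 3). Two datasets give identical scores to every possible submission if and only if they agree on certain counting queries. Each query adds one record to a weighted reference dataset and evaluates the utility. It follows that Data Shapley scores determine the scores of every other semivalue.

**When finitely many queries suffice** (Section 4). We find the minimum number of counting queries needed for Data Shapley and show that it is finite precisely for polynomial utilities. Among kernel classifiers, these are the ones whose kernel takes finitely many values. TKNN is the only one whose query space has dimension two.

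**Reconstruction for ridge regression** (Section 5). Exact scores identify the individual training records. Labels can be recovered efficiently from rounded scores, even when the model carries exponentially less information.

Earlier work on the leakage of data values gives particular attacks or sensitivity bounds. We know of no previous exact characterization, and of no previous lower bound on the number of queries. Appendix A discusses related work.

## 2 Background of Data Valuation

**Setup.** Records lie in a set $\mathcal Z$. A dataset is a finite multiset, identified with its counting measure, and $D+E$ is the multiset union. Let $\mathcal M$ be the set of finitely supported nonnegative measures on $\mathcal Z$, that is, weighted datasets. Write $|\mu|$ for total weight. A function $g:\mathcal Z\to\mathbb R$ defines the *counting query*
$$\langle g,\mu\rangle:=\sum_z\mu(z)g(z).$$
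We allow real-valued queries, and use the same notation for vector-valued $g$.

### 2.1 The Shapley Value

Fix a utility function $v$ on datasets. Let $\phi_z(S)$ be the Shapley value of $z$ when the *other* records form the dataset $S$. Let $S_p$ retain each element of $S$ independently with probability $p$. Owen's formula [Owe72] states that
$$\phi_z(S)=\int_0^1\mathbb E\big[v(S_p+z)-v(S_p)\big]\,dp.\tag{1}$$
More generally, a *semivalue* averages marginal contributions with weights that depend only on the coalition size and the number of players. Examples are leave-one-out (LOO), Data Banzhaf and Beta Shapley.

### 2.2 Smooth Utilities

**Definition 1 (Smooth utility).** A utility $v$ is *smooth* if, on nonempty datasets, it agrees with a non-constant function $\Psi:\mathcal M\setminus\{0\}\to\mathbb R$ such that:

1. $\Psi(c\mu)=\Psi(\mu)$ for all $c>0$;
2. for every finite $A\subseteq\mathcal Z$, $\Psi$ is continuous on $[0,\infty)^A\setminus\{0\}$ and $C^\infty$ on $(0,\infty)^A$.

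The value $v(\emptyset)$ is arbitrary.

Smoothness is required only in the sample weights. The following utilities qualify whenever they are non-constant.

**(1) Kernel classifiers.** For a validation label $y^{(\mathrm{val})}$ and a kernel weight $w(x)\ge0$, let
$$\Psi(\mu)=\frac{\sum_{(x,y)}\mu(x,y)\,w(x)\,\mathbb 1[y=y^{(\mathrm{val})}]}{\sum_{(x,y)}\mu(x,y)\,w(x)}.\tag{2}$$
Records with $w(x)=0$ are null players and affect no score, so we omit them from $\mathcal Z$. TKNN is the case where $w$ is the indicator of a ball.

**(2) Regularized risk minimization.** The learner minimizes the average of a $C^\infty$ convex loss plus $\lambda\|\theta\|^2$, with $\lambda>0$, and is evaluated by a $C^\infty$ validation loss. Smoothness follows from the implicit function theorem.

**(3) Fixed-length SGD.** The learner sees a fixed number of independent uniform draws from its training set, and $v$ is the expectation of any bounded metric. Then $\Psi$ is a polynomial in the weights $\mu/|\mu|$. This covers ReLU networks evaluated by accuracy.

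## 3 What Data Shapley Scores Reveal

**Scenario.** As in [WZW+23], a trusted server holds a private dataset $D$. An adversary may submit several records and read their scores. To describe everything that can leak, we allow all submissions.

**Definition 2 (Score equivalence).** We write $D\equiv D'$ if $\phi_z(D+E)=\phi_z(D'+E)$ for every record $z$ and every dataset $E$.

Define the *query space* of a smooth utility by
$$g_\mu(z):=\Psi(\mu+\delta_z),\qquad\mathcal G:=\operatorname{span}\big(\{1\}\cup\{g_\mu:\mu\in\mathcal M\}\big).$$

**Theorem 3 (Exact leakage).** For a smooth utility and any datasets $D,D'$, the following are equivalent:

- **(a)** $D\equiv D'$.
- **(b)** $\langle g,D\rangle=\langle g,D'\rangle$ for every $g\in\mathcal G$.
- **(c)** $|D|=|D'|$, and for every $k$ and every dataset $E$,
$$\sum_{S\subseteq D,\,|S|=k}v(S+E)=\sum_{S\subseteq D',\,|S|=k}v(S+E).$$

In (c), repeated records count as distinct players. The proof is in Appendix B.

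Although a score mixes exponentially many coalitions of private records, its information content is described by queries that involve one private record at a time. Condition (c) also compares Data Shapley with its alternatives.

**Corollary 4 (Data Shapley is a maximally revealing semivalue).** If $D\equiv D'$, then every semivalue gives identical scores to every submission under $D$ and $D'$. Moreover, $v(D+E)=v(D'+E)$ for all $E$.

Section 5 shows that LOO can reveal far less.

**Remark 1 (Intuition).** Suppose the adversary submits about $M$ records. The interactions between one submitted record and $k$ private records contribute a term of order $M^{-k-1}\log M$ to its score. The logarithm appears because the Shapley value weights all coalition sizes equally. Different interaction orders mix in the pure powers of $M$, but not in these logarithmic terms. The adversary can therefore read off each order separately.

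**Remark 2 (An assumption is needed).** Let $P$ be any function on datasets with $P(\emptyset)=0$. The utility $v(S)=\sum_{z\in S}[P(S)-P(S-z)]$ has $\phi_z(S)=P(S+z)-P(S)$ [HM89]. Take $\mathcal Z=\mathbb R$ and $P(S)=\sin(\sum_{z\in S}z)$. Then $\{0,\pi\}\equiv\{\pi/2,\pi/2\}$, but their utilities are $0$ and $-2$. So (a) does not imply (c) for arbitrary games.

## 4 Learners with Finitely Many Counting Queries

Partition $\mathcal Z$ into nonempty *cells* $\mathcal Z_1,\dots,\mathcal Z_c$, for example by class label. Let $\pi(\mu)\in\mathbb R^c$ list the weights of the cells. Let $\mathcal C$ be the span of the cell indicators.

**Definition 5 (Polynomial utility).** A smooth utility is *polynomial in* $u:\mathcal Z\to\mathbb R^r$ if there is an $L$ with the following property. For every $\pi\in(0,\infty)^c$, the restriction of $\Psi$ to $\{\mu:\pi(\mu)=\pi\}$ is a polynomial of degree at most $L$ in $\langle u,\mu\rangle$.

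With one cell, this says that $\Psi$ is a polynomial in the sample mean of $u$.

### 4.1 A Dichotomy for Sufficient Statistics

**Theorem 6 (Moments or individual values).** Let the cell indicators and $u_1,\dots,u_r$ be linearly independent. Suppose that a smooth utility $\Psi(\mu)$ depends only on $\pi(\mu)$ and $\langle u,\mu\rangle$.

1. If it is polynomial in $u$ with degree bound $L$, then $\mathcal G\subseteq\operatorname{span}\{\mathbb 1_{\mathcal Z_a}u^\alpha:a\le c,\ |\alpha|\le L\}$.
2. Otherwise there is a feature $f=b+\omega\cdot u$, with $b\in\mathcal C$ and $\omega\in\mathbb R^r\setminus\{0\}$, such that $D\equiv D'$ implies equality of the multisets $\{f(z):z\in D\}$ and $\{f(z):z\in D'\}$.

In the second case, one feature works for all datasets of all sizes.

### 4.2 The Classification

Assume now that each cell is a path-connected topological space. "Continuous" will mean continuous on each cell.

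Say that a continuous $u:\mathcal Z\to\mathbb R^r$ *suffices* if $\phi_z(D)$ is a function of $z$, $\pi(D)$ and $\langle u,D\rangle$. This function may be arbitrary. Some regularity of $u$ is necessary, since one query with rationally independent values encodes the entire dataset.

**Theorem 7 (Classification).** Consider a smooth utility for which every $g_\mu$ is continuous.

1. A continuous $u$ suffices if and only if $\mathcal G\subseteq\mathcal C+\operatorname{span}(u_1,\dots,u_r)$. The minimum number of queries, beyond the cell counts, is therefore $\dim(\mathcal G+\mathcal C)-c$.
2. This number is finite if and only if the utility is polynomial in finitely many continuous features.

For example, TKNN regression with squared loss has $\mathcal G=\operatorname{span}(1,y,y^2)$ on the neighborhood. Its scores reveal exactly the number of neighbors and the first two moments of their labels.

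**Corollary 8 (Kernel classifiers).** Consider (2) with at least two possible labels. Then $D\equiv D'$ if and only if the two datasets have the same multiset of pairs $(w(x),\mathbb 1[y=y^{(\mathrm{val})}])$. The dimension of $\mathcal G$ is twice the number of distinct positive values of $w$.

**Comparison with TKNN-Shapley.** A threshold kernel gives $\dim\mathcal G=2$, and any kernel with a second positive value gives more. With a Gaussian kernel, the classifier is still computed from two sums. Its scores, however, disclose every record's distance to the validation point and whether its label matches. Appendix C proves the results of this section.

## 5 Reconstruction for Ridge Regression

Let $\mathcal Z=\mathbb R^d\times\mathbb R$ and $\lambda>0$. Define
$$\theta(\mu)=\big(\lambda|\mu|I+\langle xx^\top,\mu\rangle\big)^{-1}\langle xy,\mu\rangle,\qquad\Psi(\mu)=-(\theta(\mu)-\theta^*)^\top H(\theta(\mu)-\theta^*),$$
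with $\theta(0)=0$ and $0\ne H\succeq0$. Negative validation squared error has this form up to a constant.

The trained model and the LOO scores of submitted records depend on $D$ only through $|D|$, $\sum xx^\top$ and $\sum xy$. Data Shapley depends on much more.

**Corollary 9 (Exact reconstruction).** Suppose the feature vectors of $D$ are nonzero and pairwise distinct up to sign. If $D'\equiv D$, then $D'$ is obtained from $D$ by replacing some records $(x,y)$ with $(-x,-y)$.

The sign ambiguity is unavoidable, because it changes no trained model. The next result shows that large leakage requires neither exact arithmetic nor repeated submissions.

**Theorem 10 (One-round attack with rounded scores).** Fix $\lambda>0$, and let $H=I$ and $\|\theta^*\|\le1$. Let $D=\{(x_j,y_j)\}_{j=1}^N$ have labels $y_j\in\{\pm1\}$ and unit features satisfying $|x_i\cdot x_j|\le1/2$ for $i\ne j$. There is a constant $C_\lambda$ for which the following holds.

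An adversary who knows the features and the utility submits the $2N$ probes $(x_i,\pm1)$, together with
$$M=\big\lceil C_\lambda N^{3+\log_2(1+2\lambda)}\big\rceil$$
copies of $(0,0)$. Given the probes' Shapley scores, each with arbitrary error at most $M^{-3}$, the adversary recovers all $N$ labels.

***Runtime:*** the recovery uses $\mathrm{poly}(N,d)$ arithmetic operations.

**Comparison with releasing the model.** By Hoeffding's inequality, such features exist in $\{\pm d^{-1/2}\}^d$ with $d=\lceil16\ln N\rceil$. The vector $\sum_jx_jy_j$ then takes at most $(N+1)^d$ values. The exact models and exact LOO scores for *all* submissions together thus carry $O(\log^2N)$ bits about the labels. One round of Shapley scores, rounded to $O_\lambda(\log N)$ bits each, carries all $N$ bits. Appendix D contains the proofs.

## 6 Conclusion

For every smooth utility, the information in Data Shapley scores is a space of counting queries. What distinguishes TKNN is that its space is so small. Finite dimension is equivalent to a polynomial utility, and a sufficient statistic for the model does not limit what the scores disclose.

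**Future Work.** **(1) Non-smooth utilities.** Definition 1 does not cover KNN with fixed $K$ or the accuracy of deterministic hard-label classifiers. It covers TKNN one validation point at a time. **(2) Approximation.** Theorems 3, 6 and 7 concern exact scores, and do not rule out good approximations from few queries. **(3) Practical attacks.** The submission in Theorem 10 is polynomial but large, and we have not tested the attack empirically.

## A Extended Related Work

**Closed forms.** The counting-query representation of TKNN-Shapley is due to [WZW+23]. A form with two counts is used for local privacy in [WYM26]. In-Run Data Shapley [WMSJ24] obtains closed forms from first- and second-order Taylor approximations of a utility. The tractability of polynomial utilities is thus familiar. The new part of Theorem 7 is the converse, together with the exact count. It is analogous to the Pitman–Koopman–Darmois theorem, in which sufficient statistics of bounded dimension force an exponential family.

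**Privacy and data valuation.** The membership attack of [WZW+23] submits a copy of the target record, and our probes adapt that idea. Fu et al. [FWC26] systematize the obstacles to private valuation. Attacks are also known against curation scores [WJDB26], model explanations [SSZ19] and Shapley feature attributions [LJX22]. Balle et al. [BCH22] reconstruct one record from a model when all other records are known. Theorem 10 is a linear reconstruction attack in the sense of [DN03, KRS13]. Its contribution is to extract a sufficiently well-conditioned linear system from Shapley scores.

**Large games.** Replication has been studied as a way to inflate payments [HWR+20], and [THVL26] studies Shapley values as the number of owners grows. We use the higher-order logarithmic terms of a large-game expansion. The functions $g_\mu$ are, up to normalization, the sensitivity curves of robust statistics.

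## B Proofs for Section 3

Let $T_z$ be the shift $(T_zF)(S)=F(S+z)$, and let $\Delta_z=T_z-1$. These operators commute. Let $\partial_z$ denote differentiation in the weight of $z$. For a polynomial $R$ in variables $(\xi_z)$, we write $R(\Delta)$ and $R(\partial)$ for the corresponding operators.

For any $F$,
$$\mathbb EF((S+z)_p)-\mathbb EF(S_p)=p\,\mathbb E\,\Delta_zF(S_p).$$
Hence (1) gives, for $Q$ homogeneous of degree $k$ and any record $q$,
$$Q(\Delta)\phi_q(S)=\int_0^1p^k\,\mathbb E\big[Q(\Delta)\Delta_qv(S_p)\big]\,dp.\tag{3}$$

### B.1 Random Submissions

Fix a finite set $A$ and $\nu\in(0,\infty)^A$. Let $\Pi_s$ contain $\mathrm{Poisson}(s\nu_z)$ copies of each $z\in A$, independently.

**Lemma 11.** Let $R$ be homogeneous of degree $m\ge1$ in $(\xi_z)_{z\in A}$. For every $J$ there are constants $c_j$ such that, as $s\to\infty$,
$$s^m\,\mathbb E[R(\Delta)v(\Pi_s)]=R(\partial)\Psi(\nu)+\sum_{j=1}^Jc_js^{-j}+O(s^{-J-1}).$$

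*Proof.* Set $\Psi(0)=v(\emptyset)$, so that $v(S)=\Psi(S/s)$ for all $S$. By continuity on the simplex and scale invariance, $\Psi$ is bounded on $[0,\infty)^A$.

Put $L=m+J+1$, and let $P$ be the Taylor polynomial of $\Psi$ at $\nu$ of degree $2L-1$. Then
$$|\Psi(\mu)-P(\mu)|\le C\|\mu-\nu\|^{2L}\qquad\text{on }[0,\infty)^A.$$
This holds near $\nu$ by Taylor's theorem, and elsewhere because $\Psi$ is bounded and $\deg P<2L$.

For each fixed dataset $B$ supported on $A$, Poisson moment bounds give $\mathbb E\|(\Pi_s+B)/s-\nu\|^{2L}=O(s^{-L})$. The operator $R(\Delta)$ is a fixed finite combination of shifts. Replacing $v(S)$ by $P(S/s)$ therefore changes the left side by $O(s^{m-L})=O(s^{-J-1})$.

On $P(S/s)$, the difference $\Delta_z$ acts as $e^{\partial_z/s}-1$. So $s^mR(\Delta)[P(S/s)]$ is a polynomial in $S/s$ and $1/s$, whose part of degree zero in $1/s$ is $(R(\partial)P)(S/s)$. Each moment $\mathbb E(\Pi_s/s)^\alpha$ is a polynomial in $1/s$ with constant term $\nu^\alpha$. Taking expectations proves the lemma. ∎

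For $D=\{z_1,\dots,z_N\}$, let $e_k(\xi_D)$ be the $k$th elementary symmetric polynomial in $\xi_{z_1},\dots,\xi_{z_N}$. Define
$$Q_k(\xi):=e_k(\xi_D)-e_k(\xi_{D'}).$$

**Lemma 12.** Suppose $D\equiv D'$, and let $A$ be any nonempty finite set containing their supports. Then $Q_k(\partial)\Psi=0$ on $(0,\infty)^A$ for all $k\ge1$.

*Proof.* Let $n=\max(|D|,|D'|)$, so that $Q_k=0$ for $k>n$. Fix $q\in A$ and $\nu\in(0,\infty)^A$. Since $\prod_{z\in D}T_z=\sum_ke_k(\Delta_D)$, score equivalence says that
$$\sum_{k=1}^nQ_k(\Delta)\phi_q=0.$$
Evaluate this at $\Pi_M$ and take expectations. The thinned dataset $(\Pi_M)_p$ has the law of $\Pi_{pM}$. Using (3) and substituting $s=pM$, we obtain
$$0=\sum_{k=1}^nM^{-k-1}\int_0^Ms^k\,\mathbb E\big[Q_k(\Delta)\Delta_qv(\Pi_s)\big]\,ds.$$

Put $\alpha_k=\partial_qQ_k(\partial)\Psi(\nu)$. Apply Lemma 11 with $m=k+1$ and $J=n$. The $k$th integrand is bounded on bounded intervals, and for large $s$ it equals
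$$\alpha_ks^{-1}+\sum_{j=1}^nc_{k,j}s^{-j-1}+O(s^{-n-2}).$$
Its integral is therefore $\alpha_k\log M$, plus a polynomial in $1/M$, plus $O(M^{-n-1})$. Hence, for some polynomial $W$,
$$0=\sum_{k=1}^n\alpha_kM^{-k-1}\log M+W(1/M)+O(M^{-n-2}).$$
If $k$ were the least index with $\alpha_k\ne0$, we would have $W(1/M)\sim-\alpha_kM^{-k-1}\log M$. No polynomial behaves this way. So every $\alpha_k$ is zero.

As $q$ and $\nu$ were arbitrary, $Q_k(\partial)\Psi$ is constant on $(0,\infty)^A$. It is also homogeneous of degree $-k$, so it is zero. ∎

### B.2 Proofs of Theorem 3 and Corollary 4

**(a) implies (b).** By Newton's identities, the $k$th power sum is a polynomial in $e_1,\dots,e_k$ that does not depend on the number of variables. Thus $\sum_{z\in D}\xi_z^k-\sum_{z\in D'}\xi_z^k$ lies in the ideal generated by the $Q_j$. Lemma 12 gives
$$\sum_{z\in D}\partial_z^k\Psi=\sum_{z\in D'}\partial_z^k\Psi\quad\text{on }(0,\infty)^A,\qquad k\ge1.\tag{4}$$

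For $\mu\in(0,\infty)^A$ and $s\ge0$, define
$$h(\mu,s)=\sum_{z\in D}\big[\Psi(\mu+s\delta_z)-\Psi(\mu)\big]-\sum_{z\in D'}\big[\Psi(\mu+s\delta_z)-\Psi(\mu)\big].$$
By (4), $h$ and all its partial derivatives vanish at $s=0$. Also,
$$\partial_s\prod_{z\in A}(\partial_s-\partial_z)\,h=0,$$
because each term of $h$ is annihilated by one of these commuting factors.

If $(\partial_s-\partial_z)F=0$ and $F(\cdot,0)=0$, then $F(\mu,s)=F(\mu+s\delta_z,0)=0$. The same conclusion holds for the factor $\partial_s$. Removing the factors one at a time shows that $h=0$.

The set $A$ can be enlarged at will, so continuity gives, for every nonzero $\mu\in\mathcal M$,
$$\langle g_\mu,D\rangle-\langle g_\mu,D'\rangle=(|D|-|D'|)\,\Psi(\mu).\tag{5}$$
Replace $\mu$ by $\epsilon\mu$ and let $\epsilon\downarrow0$. This yields
$$\langle g_0,D\rangle-\langle g_0,D'\rangle=(|D|-|D'|)\,\Psi(\mu).$$
The left side does not depend on $\mu$, and $\Psi$ is non-constant. Hence $|D|=|D'|$. The last two displays now give (b).

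**(b) implies (c).** The query $1$ gives $|D|=|D'|$. The polynomials in the shifts $T_z$ that annihilate $v$ on all datasets form an ideal $\mathfrak a$. For $k\ge1$, scale invariance gives
$$\sum_{z\in D}(T_z^kv)(E)=\sum_{z\in D}\Psi(E/k+\delta_z)=\langle g_{E/k},D\rangle.$$
So the power sums of $(T_z)_{z\in D}$ and $(T_z)_{z\in D'}$ agree modulo $\mathfrak a$. By Newton's identities, their elementary symmetric polynomials also agree modulo $\mathfrak a$. This is (c).

**(c) implies (a) and Corollary 4.** A semivalue of $z$ against $D+E$ has the form
$$\sum_{F\subseteq E}\sum_k\beta_{k+|F|}\sum_{S\subseteq D,\,|S|=k}\big[v(S+F+z)-v(S+F)\big],$$
where the weights $\beta_j$ depend only on $j$ and $|D|+|E|$. By (c), this expression is unchanged when $D$ is replaced by $D'$. The case $k=|D|$ of (c) gives equality of utilities. ∎

## C Proofs for Section 4

Throughout, put $t=(\mathbb 1_{\mathcal Z_1},\dots,\mathbb 1_{\mathcal Z_c},u_1,\dots,u_r)$.

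### C.1 Proof of Theorem 6

**Part 1.** If $\mu$ gives positive weight to every cell, then on each cell $g_\mu$ is a polynomial of degree at most $L$ in $u$. Any other $g_\mu$ is the pointwise limit of $g_{\mu+\epsilon\nu}$, where $\nu$ gives positive weight to every cell. A finite-dimensional space of functions is closed under pointwise limits. This part does not use linear independence.

**Part 2.** Write $\Psi(\mu)=\psi(\langle t,\mu\rangle)$. Let $\Omega$ be the interior of the convex cone $\{\langle t,\mu\rangle:\mu\in\mathcal M\}$. By linear independence, there is a finite $A_0$ such that $t(A_0)$ spans $\mathbb R^{c+r}$.

Take $m\in\Omega$ and any finite $A_1\supseteq A_0$. For small $\epsilon$, the point $m-\epsilon\sum_{z\in A_1}t(z)$ is still in the cone. Hence $m=\langle t,\nu\rangle$ for some $\nu\in(0,\infty)^A$ with $A\supseteq A_1$. The linear map $\nu\mapsto\langle t,\nu\rangle$ on $\mathbb R^A$ is onto. It follows that $\psi$ is $C^\infty$ near $m$, and that $\partial_z$ acts on it as $t(z)\cdot\nabla$.

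Let $\mathfrak b$ be the ideal of complex polynomials $R$ in $c+r$ variables with $R(\nabla)\psi=0$ on $\Omega$. It depends only on the utility and $t$. If $D\equiv D'$, take $A_1$ to contain both supports. Lemma 12 then shows that $\mathfrak b$ contains the polynomials
$$\zeta\longmapsto e_k\big((\zeta\cdot t(z))_{z\in D}\big)-e_k\big((\zeta\cdot t(z))_{z\in D'}\big),\qquad k\ge1.\tag{6}$$

*Case 1: some common zero $\zeta$ of $\mathfrak b$ has a nonzero entry among its last $r$ coordinates.* Suppose $D\equiv D'$. By (6) and $|D|=|D'|$, the lists $(\zeta\cdot t(z))_{z\in D}$ and $(\zeta\cdot t(z))_{z\in D'}$ are the roots of the same monic polynomial. They agree as multisets. The real or the imaginary part of $\zeta\cdot t$ is the required feature $f$.

*Case 2: the last $r$ coordinates vanish at every common zero.* By Hilbert's Nullstellensatz, there is a $K$ such that $\zeta_{c+i}^K\in\mathfrak b$ for all $i\le r$. So the $K$th derivative of $\psi$ in each of its last $r$ variables vanishes. On each convex slice of $\Omega$ with $\pi$ fixed, $\psi$ is therefore a polynomial of degree at most $r(K-1)$.

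Now let $\mu$ be any measure with $\pi(\mu)=\pi\in(0,\infty)^c$. Choose $\nu$ with the same cell weights and with support containing $A_0$. For $0<\epsilon<1$, the statistic of $(1-\epsilon)\mu+\epsilon\nu$ lies in the slice. Letting $\epsilon\downarrow0$ extends the polynomial identity to $\mu$. The utility is thus polynomial in $u$, so Case 2 cannot occur under the hypothesis of Part 2. ∎

### C.2 Proof of Theorem 7

We use the vector case of Yamabe's theorem [Yam50]: *a path-connected additive subgroup of $\mathbb R^n$ is a linear subspace.*

**Lemma 13.** Let $u$ and $g$ be continuous. Suppose $\langle t,D\rangle=\langle t,D'\rangle$ always implies $\langle g,D\rangle=\langle g,D'\rangle$. Then $g\in\operatorname{span}(t)$.

*Proof.* Let $\Gamma\subseteq\mathbb R^{r+1}$ be the group generated by the vectors $(u(z)-u(z'),\,g(z)-g(z'))$, where $z,z'$ lie in a common cell. Each generator is joined to $0$ by a path of generators. So $\Gamma$ is path-connected, and hence a linear subspace.

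Every element of $\Gamma$ has the form $\langle(u,g),D\rangle-\langle(u,g),D'\rangle$ with $\pi(D)=\pi(D')$. By hypothesis, its last coordinate vanishes whenever the first $r$ do. On $\Gamma$, the last coordinate is therefore a linear function $\omega$ of the first $r$. It follows that $g-\omega\cdot u$ is constant on each cell. ∎

**Part 1.** If $\mathcal G\subseteq\operatorname{span}(t)$, then $u$ suffices by Theorem 3. Conversely, suppose $u$ suffices and $\langle t,D\rangle=\langle t,D'\rangle$. This equality persists when any $E$ is added to both datasets, so $D\equiv D'$. Theorem 3 and Lemma 13 give $\mathcal G\subseteq\operatorname{span}(t)$.

**Part 2.** A polynomial utility has $\dim\mathcal G<\infty$, by the argument for Part 1 of Theorem 6.

Conversely, suppose $\dim\mathcal G<\infty$. Choose $u$ so that $t$ is a basis of $\mathcal G+\mathcal C$. We first show that $\Psi$ depends only on $\langle t,\mu\rangle$. Let $\mu,\mu'$ be nonzero with $\langle t,\mu\rangle=\langle t,\mu'\rangle$, and put $\nu_a=(1-a)\mu+a\mu'$. For $0<a<1$, the measure $\nu_a$ is positive on both supports, and
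$$\frac{d}{da}\Psi(\nu_a)=\sum_z(\mu'-\mu)(z)\,\partial_z\Psi(\nu_a)=\lim_{s\downarrow0}\frac1s\big\langle g_{\nu_a/s}-\Psi(\nu_a),\ \mu'-\mu\big\rangle=0.$$
The last step holds because $g_{\nu_a/s}$ and the constants lie in $\operatorname{span}(t)$. By continuity, $\Psi(\mu)=\Psi(\mu')$.

Theorem 6 now applies. Suppose the utility is not polynomial in $u$, and let $f$ be the feature it provides. Equality of $\langle t,\cdot\rangle$ implies score equivalence, and hence equality of $\langle f^k,\cdot\rangle$ for every $k$. By Lemma 13, all powers $f^k$ lie in $\operatorname{span}(t)$.

However, $f$ is continuous and non-constant on some cell, so it takes infinitely many values. Its powers are then linearly independent, which is a contradiction. ∎

### C.3 Proof of Corollary 8

Put $\chi=\mathbb 1[y=y^{(\mathrm{val})}]$. Every element of $\mathcal G$ is a function of $(w,\chi)$, so equal multisets imply score equivalence.

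Let $\mu$ be supported on one record, scaled so that $\langle w,\mu\rangle=b>0$. If that record has a wrong label, then $g_\mu=\chi w/(b+w)$. If it has the right label, then $1-g_\mu=(1-\chi)w/(b+w)$.

Summed over $D$, these are rational functions of $b$. Their residues at $b=-w_0$ equal $w_0$ times the number of matching, respectively non-matching, records of weight $w_0$. By Theorem 3, the multiset is determined.

Finally, on any $L$ distinct positive values of $w$, the functions $w/(b+w)$ span $\mathbb R^L$, because Cauchy matrices are nonsingular. This gives the dimension. ∎

## D Proofs for Section 5

### D.1 Proof of Corollary 9

For $\mu\in\mathcal M$, put
$$C=\big(\lambda(|\mu|+1)I+\langle xx^\top,\mu\rangle\big)^{-1},\qquad\vartheta=C\langle xy,\mu\rangle.$$
The Sherman–Morrison formula gives
$$\theta(\mu+\delta_{(x,y)})=\vartheta+\frac{Cx\,(y-x\cdot\vartheta)}{1+x^\top Cx}.$$
The constant function, the distinct entries of $xx^\top$ and the entries of $xy$ are linearly independent functions on $\mathcal Z$. So as $\mu$ varies, $(C,\vartheta)$ covers a nonempty open set of pairs with $C$ symmetric. By Theorem 3, $\langle g_\mu,D\rangle=\langle g_\mu,D'\rangle$ is thus an identity of rational functions in $(C,\vartheta)$.

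Fix $x\ne0$. The hyperplane $\{C:1+x^\top Cx=0\}$ determines $x$ up to sign. Multiply the identity by $(1+x^\top Cx)^2$ and restrict to a generic point of this hyperplane. The side belonging to $D$ becomes
$$-\,x^\top CHCx\sum_{(x',y')\in D:\ x'=\pm x}(y'-x'\cdot\vartheta)^2.$$
On the hyperplane, $Cx$ ranges over $\{a:x\cdot a=-1\}$, a set that spans $\mathbb R^d$. Since $0\ne H\succeq0$, the factor $x^\top CHCx$ is not identically zero there.

The displayed sum is therefore the same polynomial in $\vartheta$ for $D$ and $D'$. Its quadratic part gives the number of records with feature $\pm x$, and its linear part gives $\sum x'y'$ over those records. So each record of $D$ has exactly one counterpart in $D'$, equal to it up to sign. Since $|D|=|D'|$, there are no other records. ∎

### D.2 Proof of Theorem 10

Implicit constants depend only on $\lambda$. Write $o=(0,0)$, let $E_0$ consist of $M\ge2$ copies of $o$, and put $M'=(M+1)(M+2)$.

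**Step 1: the scores are almost additive.** All records involved have $\|x\|\le1$ and $|y|\le1$. In $\theta(\mu)=B^{-1}b$, we have $\|B^{-1}\|\le1/(\lambda|\mu|)$ and $\|b\|\le|\mu|$. Both $B$ and $b$ are linear in the weights, with partial derivatives of norm at most $1+\lambda$.

By the product rule, the $j$th partial derivatives of $\theta$, and hence of $\Psi$, are $O(|\mu|^{-j})$ for $j\le3$. Integrating over a unit cube shows that third differences of $v$ at a nonempty dataset of size $k$ are $O((k+1)^{-3})$. The same bound holds for $k=0$, since $v$ is bounded.

If $|S|=n\ge M$, then (3) gives
$$|\Delta_{z'}\Delta_{z''}\phi_z(S)|\le\sum_{k=0}^n\frac{(k+1)(k+2)}{(n+1)(n+2)(n+3)}\,O\big((k+1)^{-3}\big)=O\Big(\frac{\log M}{M^3}\Big).$$
For a probe $z$, let $F$ consist of $D$ and the other probes, so $|F|=3N-1$. Telescoping twice yields
$$\phi_z(E_0+F)=\phi_z(E_0)+\sum_{z'\in F}\Delta_{z'}\phi_z(E_0)+O\Big(\frac{N^2\log M}{M^3}\Big).\tag{7}$$

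**Step 2: a linear system for the labels.** By (3),
$$\Delta_{z'}\phi_z(E_0)=\frac1{M'}\sum_{k=0}^M(k+1)\,\Delta_{z'}\Delta_zv(k\delta_o).\tag{8}$$
Take $z=(x_i,\sigma)$ and $z'=(x_j,y)$, and expand in the basis $1,\sigma,y,\sigma y$ of functions on $\{\pm1\}^2$. Within $\Delta_{z'}\Delta_zv(k\delta_o)$, only $v(k\delta_o+z+z')$ contributes to $\sigma y$. Its coefficient is $-2x_i^\top B^{-2}x_j$, where
$$B=n\lambda I+x_ix_i^\top+x_jx_j^\top,\qquad n=k+2.$$
Put $\rho=x_i\cdot x_j$. Since $B(x_i\pm x_j)=(n\lambda+1\pm\rho)(x_i\pm x_j)$,
$$x_i^\top B^{-2}x_j=\frac12\left[\frac{1+\rho}{(n\lambda+1+\rho)^2}-\frac{1-\rho}{(n\lambda+1-\rho)^2}\right]=\sum_{\ell\text{ odd}}\frac{\ell n\lambda-1}{(1+n\lambda)^{\ell+2}}\,\rho^\ell.$$
The series converges absolutely for $|\rho|\le1$. Define
$$K_{ij}=\sum_{\ell\text{ odd}}\kappa_\ell\,(x_i\cdot x_j)^\ell,\qquad\kappa_\ell=\sum_{n=2}^{M+2}(n-1)\frac{\ell n\lambda-1}{(1+n\lambda)^{\ell+2}}.$$

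Subtract the score of $(x_i,-1)$ from that of $(x_i,+1)$. In (7), the terms that contain $y_j$ but not $\sigma$ cancel. What remains is $-4(Ky)_i/M'$, terms that involve no private label, and the error.

The adversary can compute $K$ and the label-free terms in polynomial time. Indeed, (8) and $\phi_z(E_0)=\frac1{M+1}\sum_{k=0}^M\Delta_zv(k\delta_o)$ are sums of $M+1$ explicit quantities. Including the rounding error $M^{-3}$, the adversary thus learns each entry of $Ky$ to within $O(N^2\log M/M)$.

**Step 3: all coefficients $\kappa_\ell$ are positive.** If $\ell\ge1/\lambda$, every summand is positive, and the summand $n=2$ gives
$$\kappa_\ell\ge(1+2\lambda)^{-\ell-2}.\tag{9}$$
Only finitely many odd $\ell$ remain. For $\ell=1$, we have $\kappa_1\to+\infty$ as $M\to\infty$.

For $\ell\ge3$, let $G$ be a Gamma variable with shape $\ell+1$ and unit scale. For $a>0$,
$$\frac{\ell a-1}{(1+a)^{\ell+2}}=\mathbb E\big[(aG-1)e^{-aG}\big].$$
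Also, for $s>0$,
$$\sum_{n\ge2}(n-1)(ns-1)e^{-ns}=-\frac{d}{ds}\,\frac{s}{(e^s-1)^2}>0.$$
Substitute $s=\lambda G$ and take expectations. Fubini's theorem applies because the $n$th term has expected absolute value $O(n^{-\ell})$. Thus $\kappa_\ell$ has a positive limit as $M\to\infty$.

Consequently, all $\kappa_\ell$ are positive once $M$ exceeds a constant depending on $\lambda$.

**Step 4: inversion.** By the Schur product theorem, each matrix $((x_i\cdot x_j)^\ell)_{ij}$ is positive semidefinite. Let $\ell$ be the least odd integer that is at least $\max\{1/\lambda,\log_2(2N)\}$. The corresponding matrix has unit diagonal and off-diagonal absolute row sums at most $1/2$, so its eigenvalues are at least $1/2$.

Put $\gamma=\log_2(1+2\lambda)$. Step 3 and (9) give
$$\lambda_{\min}(K)\ge\kappa_\ell/2=\Omega(N^{-\gamma}).$$
Applying $K^{-1}$ to the estimate of $Ky$ recovers $y$ with Euclidean error
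$$O\big(N^{5/2+\gamma}\log M/M\big).$$
For $M=\lceil C_\lambda N^{3+\gamma}\rceil$ with $C_\lambda$ large enough, this is below $1/2$ for every $N$. Taking signs recovers all the labels. ∎
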